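# A Short Convergence Proof for a Smoothing Method in Stochastic Generalized Semi-Infinite Programming with Finite Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ling, Chen, Fukushima and Qi showed that the limit of their smoothing implicit programming method solves the KKT reformulation of a stochastic generalized semi-infinite program with smooth data and finite distribution. They assume unique solvability of the smoothed lower level systems, convergence of the iterates, and second-order, linear independence and stability conditions. We give a short elementary proof of both their local and their global theorem, in which a one-sided inequality at a fixed decision vector replaces all sensitivity analysis. The global theorem turns out to need no stability condition. Under their generalized convexity assumption, the second-order and linear independence conditions can be dropped as well.

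**Key words:** *stochastic generalized semi-infinite programming, smoothing implicit programming method, outer approximation, barrier function, global convergence*

**Mathematics Subject Classification:** *90C15, 90C34*

## 1 Introduction

In a stochastic generalized semi-infinite program, the index set of the constraints depends on the decision vector and on a random scenario. For $L$ scenarios with probabilities $p_1,\dots,p_L\ge 0$, the expected value model of Ling, Chen, Fukushima and Qi [4] is

$$
\min_x\ f(x)\qquad \text{s.t.}\quad \sum_{l=1}^L p_l\,\sup_u\{g^l(x,u)\mid h^l(x,u)\le 0\}\le 0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g^l:\mathbb R^n\times\mathbb R^r\to\mathbb R$ and $h^l:\mathbb R^n\times\mathbb R^r\to\mathbb R^J$.

The method of [4] replaces each inner maximization by its Karush-Kuhn-Tucker (KKT) system and smooths the complementarity conditions. Its main results, [4, Theorems 4.1 and 4.2], give conditions under which the limit of the iterates is a local or a global solution of the KKT reformulation. Their proof uses two matrix lemmas, the nonsingularity of a generalized Jacobian, Clarke's implicit function theorem, a locally uniform error bound and a finite covering. These steps serve to show that the smoothing error is smaller than the amount by which the constraint has been relaxed.

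A similar method for deterministic problems with convex lower level is due to Stein and Still [6]. They related the smoothing to the logarithmic barrier and proved convergence under a reduction assumption. That assumption includes strict complementarity, which [4] avoids. Their smoothed problems approximate the feasible set from outside, a property analyzed further by Stein and Winterfeld [7]. The convergence of barrier solutions near a local solution of a nonconvex program goes back to Fiacco and McCormick [1]; see [2, 8] for finer results.

In this paper we prove the two theorems of [4] without estimating the smoothing error, because only its sign matters. The smoothed lower level point is feasible for the lower level problem, so its value cannot exceed the maximum. Hence a feasible $x$ stays feasible after smoothing, the iterates satisfy $f(x^k)\le f(x)$, and we pass to the limit.

Under the generalized convexity assumption of [4] (Assumption A below), this is the whole argument. That assumption is not repeated in the statements of the two theorems, so we also prove them without it. This takes one more step, the maximization of an explicit function over a compact set.

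The ingredients are not new: the outer approximation idea is that of [6, 7], and the extra step is a version of the barrier argument of [1]. Our contribution is to show that together they replace the sensitivity analysis of [4] and remove some of its hypotheses. Both are proved here in full.

Section 2 recalls the reformulation, and Section 3 proves the one-sided inequality. The convergence theorems follow in Section 4. Section 5 closes with an example on the role of the remaining hypotheses.

Vector inequalities are componentwise, $\nabla_u h^l$ is the matrix with columns $\nabla_u h^l_j$, and $\partial U$ is the boundary of a set $U$. We write $\mathbf u=(u_1,\dots,u_L)$ and $\mathbf y=(y_1,\dots,y_L)$. Throughout, $f$ is continuous, and $g^l$, $h^l$ and their first two derivatives in $u$ are continuous in $(x,u)$. The joint continuity of the derivatives is used tacitly in [4], in the proofs of its Proposition 3.5 and Theorem 4.1; see also Remark 4.1.

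## 2 The KKT Reformulation

For each $x$ and $l$, the lower level problem is

$$
Q_l(x):\qquad \max_u\ g^l(x,u)\qquad\text{s.t.}\quad h^l(x,u)\le 0 .
$$

For $\varepsilon\ge 0$, consider the following system in $(u,y)\in\mathbb R^r\times\mathbb R^J$:

$$
\begin{aligned}
&\nabla_u g^l(x,u)-\nabla_u h^l(x,u)\,y=0,\qquad y\ge 0,\qquad h^l(x,u)\le 0,\\
&-y_j\,h^l_j(x,u)=\varepsilon^2,\qquad j=1,\dots,J .
\end{aligned} \tag{2.1}
$$

Its solutions for $\varepsilon=0$ are the *KKT pairs* of $Q_l(x)$. Put $G(x,\mathbf u)=\sum_l p_l\,g^l(x,u_l)$ and

$$
\mathcal S=\{(x,\mathbf u,\mathbf y)\mid G(x,\mathbf u)\le 0,\ \ (u_l,y_l)\text{ is a KKT pair of }Q_l(x)\text{ for every }l\}.
$$

Let $S(x)=\{(\mathbf u,\mathbf y)\mid (x,\mathbf u,\mathbf y)\in\mathcal S\}$. The reformulated problem of [4] is

$$
\tilde P:\qquad \min_x\ f(x)\qquad\text{s.t.}\quad x\in\tilde{\mathcal F}:=\{x\mid S(x)\neq\emptyset\}.
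$$

We label the assumptions as in [4]. Each is in force only where it is named.

**Assumption A.** For all $x$ and $l$, the function $g^l(x,\cdot)$ is pseudo-concave, and $y^Th^l(x,\cdot)$ is quasi-convex whenever $y\ge 0$.

**Definition 2.1.** At a feasible point $u$ of $Q_l(x)$, the *LICQ* holds if the gradients $\nabla_u h^l_j(x,u)$ of the active constraints are linearly independent. The *MFCQ* holds if some vector $d$ has a negative inner product with each of these gradients. A KKT pair $(u,y)$ is *regular* if the LICQ holds at $u$ and the matrix

$$
\nabla^2_{uu}g^l(x,u)-\sum_{j=1}^J y_j\nabla^2_{uu}h^l_j(x,u) \tag{2.2}
$$

is negative definite. A point $(x,\mathbf u,\mathbf y)\in\mathcal S$ is *regular* if all its pairs $(u_l,y_l)$ are regular.

The matrix (2.2) is the one denoted by $A_l$ in [4].

**Assumption B.** Every problem $Q_l(x)$ has exactly one solution, and the MFCQ holds there.

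Under Assumptions A and B, problems (1.1) and $\tilde P$ have the same feasible set [4, Lemma 2.1]. We do not use this fact, since the convergence theorems concern $\tilde P$. We need only two textbook sufficient conditions (see [5] and [1], respectively).

**Lemma 2.1.** *Let $(\hat u,\hat y)$ be a KKT pair of $Q_l(x)$.*

*(1) Under Assumption A, $\hat u$ is a global maximizer of $Q_l(x)$.*

*(2) If the pair is regular, then $\hat u$ is a strict local maximizer of $Q_l(x)$ at which the MFCQ holds.*

*Proof.* We suppress $x$ and $l$.

(1) If $u$ is feasible, then $\hat y^Th(u)\le 0=\hat y^Th(\hat u)$. By quasi-convexity,

$$
\nabla g(\hat u)^T(u-\hat u)=(\nabla h(\hat u)\hat y)^T(u-\hat u)\le 0 .
$$

Pseudo-concavity then gives $g(u)\le g(\hat u)$.

(2) The function $\mathcal L=g-\hat y^Th$ has zero gradient and negative definite Hessian at $\hat u$. Hence $g(u)\le\mathcal L(u)<\mathcal L(\hat u)=g(\hat u)$ for all feasible $u\ne\hat u$ near $\hat u$. By the LICQ, some $d$ satisfies $\nabla h_j(\hat u)^Td=-1$ for all active $j$. □

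## 3 Smoothing as an Outer Approximation of $\tilde P$

In [4], complementarity is replaced by the equations $\phi_\varepsilon(y_j,-h^l_j(x,u))=0$, where

$$
\phi_\varepsilon(s,t)=\tfrac12\Big(s+t-\sqrt{(s-t)^2+4\varepsilon^2}\Big).
$$

Squaring shows that $\phi_\varepsilon(s,t)=0$ exactly when $s,t\ge0$ and $st=\varepsilon^2$, as in [3]. Thus the smoothed system $\Phi_l(\varepsilon,x,u,y)=0$ of [4] is the system (2.1).

**Assumption C.** For all $\varepsilon>0$, $x$ and $l$, the system (2.1) is solvable, and all its solutions have the same $u$-component, denoted by $u_l(\varepsilon,x)$.

The version in [4] also asks for continuity of $u_l(\varepsilon,\cdot)$, which we do not need. The first proposition is the barrier argument mentioned in the introduction. A reader who accepts Assumption A may skip it.

**Proposition 3.1.** *Suppose that Assumption C holds. Let $\hat u$ be a strict local maximizer of $Q_l(x)$ at which the MFCQ holds. Then $u_l(\varepsilon,x)\to\hat u$ as $\varepsilon\downarrow0$.*

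*Proof.* We suppress $x$ and $l$ in $g^l$ and $h^l$. Let $U$ be any closed ball centered at $\hat u$, so small that $\hat u$ is the only maximizer of $g$ on the compact set $K=\{u\in U\mid h(u)\le 0\}$. It suffices to show that $u_l(\varepsilon,x)\in U$ for all small $\varepsilon$.

The set $K\cap\partial U$ is compact (possibly empty), so there is a number $c<g(\hat u)$ with

$$
g<c\quad\text{on }K\cap\partial U. \tag{3.1}
$$

Take $d$ from the MFCQ and fix $z=\hat u+td$, with $t>0$ so small that

$$
z\in U,\qquad h(z)<0,\qquad g(z)>c. \tag{3.2}
$$

Let $u^\varepsilon$ maximize over $K$ the continuous function

$$
w_\varepsilon(u)=\exp\!\Big(\frac{g(u)-c}{\varepsilon^2}\Big)\prod_{j=1}^J\big(-h_j(u)\big).
$$

By (3.1), $w_\varepsilon$ is bounded on $K\cap\partial U$ independently of $\varepsilon$. By (3.2), $w_\varepsilon(z)\to\infty$ as $\varepsilon\downarrow 0$. Hence $u^\varepsilon\notin\partial U$ for small $\varepsilon$. Also $h(u^\varepsilon)<0$, because $w_\varepsilon(u^\varepsilon)\ge w_\varepsilon(z)>0$.

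So $u^\varepsilon$ is an interior point of $K$, and the gradient of $\varepsilon^2\log w_\varepsilon$ vanishes there:

$$
\nabla g(u^\varepsilon)-\sum_{j=1}^J y_j\nabla h_j(u^\varepsilon)=0,\qquad\text{where }\ y_j=\frac{\varepsilon^2}{-h_j(u^\varepsilon)}>0 .
$$

Thus $(u^\varepsilon,y)$ solves (2.1), and Assumption C gives $u_l(\varepsilon,x)=u^\varepsilon\in U$. □

**Proposition 3.2.** *Suppose that Assumption C holds, and let $(x,\mathbf u,\mathbf y)\in\mathcal S$. If Assumption A holds or $(x,\mathbf u,\mathbf y)$ is regular, then*

$$
G(x,\mathbf u(\varepsilon,x))\le G(x,\mathbf u)\le 0\qquad\text{for all sufficiently small }\varepsilon>0 .
$$

*Proof.* By (2.1), $u_l(\varepsilon,x)$ is feasible for $Q_l(x)$. Under Assumption A, $u_l$ is a global maximizer by Lemma 2.1(1). In the regular case, $u_l$ is a local maximizer and $u_l(\varepsilon,x)\to u_l$, by Lemma 2.1(2) and Proposition 3.1. In either case

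$$
g^l(x,u_l(\varepsilon,x))\le g^l(x,u_l)
$$

for small $\varepsilon$. Multiply by $p_l\ge0$ and sum over the finitely many $l$. □

## 4 The Algorithm and Its Convergence

The method of [4] is the following.

**Algorithm 4.1.** *Choose positive numbers $\varepsilon_k\downarrow0$. At step $k$, compute a global solution $x^k$ of*

$$
\min_x\ f(x)\qquad\text{s.t.}\quad G(x,\mathbf u(\varepsilon_k^2,x))\le\varepsilon_k . \tag{4.1}
$$

*For each $l$, let $(u^k_l,y^k_l)$ solve (2.1) with $x=x^k$ and $\varepsilon=\varepsilon_k^2$.*

**Assumption D.** Algorithm 4.1 produces a sequence $(x^k,\mathbf u^k,\mathbf y^k)$ with a limit $(\bar x,\bar{\mathbf u},\bar{\mathbf y})$.

Assumptions C and D are standing hypotheses of both convergence theorems in [4].

**Definition 4.1.** The mapping $S$ is *stable* at $(\bar x,\bar{\mathbf u},\bar{\mathbf y})\in\mathcal S$ if each neighborhood of $(\bar{\mathbf u},\bar{\mathbf y})$ meets $S(x)$ for all $x\in\tilde{\mathcal F}$ close enough to $\bar x$.

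**Lemma 4.1.** *Suppose that Assumptions C and D hold. Then $(\bar x,\bar{\mathbf u},\bar{\mathbf y})\in\mathcal S$, and $f(\bar x)\le f(x)$ for every regular point $(x,\mathbf u,\mathbf y)\in\mathcal S$. Under Assumption A, the inequality holds for every point of $\mathcal S$.*

*Proof.* The first claim follows by letting $k\to\infty$ in the systems (2.1) satisfied by the iterates and in $G(x^k,\mathbf u^k)\le\varepsilon_k$. For the other two, Proposition 3.2 shows that the given $x$ is feasible for (4.1) when $k$ is large. Then $f(x^k)\le f(x)$, and in the limit $f(\bar x)\le f(x)$. □

How large $k$ must be depends on $x$. This does no harm, since $x$ is fixed before the limit is taken, and it is why no uniform estimate or covering is needed.

The first theorem is [4, Theorem 4.1].

**Theorem 4.1.** *Suppose that Assumptions C and D hold. Then $\bar x\in\tilde{\mathcal F}$. If, in addition, $(\bar x,\bar{\mathbf u},\bar{\mathbf y})$ is regular and $S$ is stable there, then $\bar x$ is a local optimal solution of $\tilde P$.*

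*Proof.* Lemma 4.1 gives $\bar x\in\tilde{\mathcal F}$. Near a regular point, the matrices (2.2) stay negative definite, inactive constraints stay inactive, and the gradients of the other constraints stay linearly independent. So all points of $\mathcal S$ near $(\bar x,\bar{\mathbf u},\bar{\mathbf y})$ are regular. By stability, every $x\in\tilde{\mathcal F}$ near $\bar x$ is the first component of such a point. Lemma 4.1 then yields $f(\bar x)\le f(x)$. □

Case (1) of the second theorem is [4, Theorem 4.2] with its stability hypothesis removed.

**Theorem 4.2.** *Suppose that Assumptions C and D hold, together with one of the following conditions:*

*(1) every point of $\mathcal S$ is regular;*

*(2) Assumption A holds.*

*Then $\bar x$ is a global optimal solution of $\tilde P$.*

*Proof.* In both cases, Lemma 4.1 gives $\bar x\in\tilde{\mathcal F}$ and $f(\bar x)\le f(x)$ for all $x\in\tilde{\mathcal F}$. □

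**Remark 4.1.** Suppose that all of Assumptions A–D hold. Then $\bar x$ is a global solution, so the conclusions of both theorems hold, even under the smoothness explicitly listed in [4]: $f$, $g^l$ and $h^l$ are continuous, and $g^l$ and $h^l$ are $C^2$ in $u$ for each fixed $x$.

Indeed, the proof of Theorem 4.2(2) uses joint continuity of derivatives only to obtain $\bar x\in\tilde{\mathcal F}$. To obtain this otherwise, let $\hat u$ be the solution of $Q_l(\bar x)$, and choose $U$, $c$ and $z$ as in Proposition 3.1 with $x=\bar x$. Now form $K$ and $w_\varepsilon$ with $x=x^k$ and $\varepsilon=\varepsilon_k^2$. By continuity of $g^l,h^l$ and compactness of $U$, (3.1) and (3.2) persist for large $k$, the bound on $K\cap\partial U$ is independent of $k$, and $w_\varepsilon(z)\to\infty$. The same proof therefore gives $u^k_l\in U$ for large $k$. As $U$ is arbitrarily small, $\bar u_l=\hat u$, and the MFCQ provides a KKT multiplier at this point. Since $G(\bar x,\bar{\mathbf u})\le0$, we get $\bar x\in\tilde{\mathcal F}$.

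## 5 Final Remarks

Both convergence theorems of [4] have been derived from the one-sided inequality of Proposition 3.2. That inequality uses no slack, so the right-hand side of (4.1) may be replaced by any $\delta_k\ge0$ tending to zero, including $\delta_k=0$. The error bound [4, Proposition 3.5] and the solvability result [4, Theorem 3.1] are separate statements, which we have neither used nor reproved.

Without Assumption A, regularity of the limit point alone does not ensure even local optimality. In particular, stability cannot simply be deleted from Theorem 4.1.

**Example.** Let $n=r=L=1$, $J=2$ and

$$
f(x)=x,\qquad g(x,u)=u^2-x,\qquad h(x,u)=(-u,\ u^4-1).
$$

The KKT pairs are $u=0$, $y=(0,0)$ and $u=1$, $y=(0,\tfrac12)$. Hence $\tilde{\mathcal F}=[0,\infty)$. For $\varepsilon>0$, eliminating $y$ from (2.1) leaves

$$
\frac{4u^2}{1-u^4}-\frac1{u^2}=\frac{2}{\varepsilon^2},\qquad 0<u<1 .
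$$

The left-hand side increases strictly from $-\infty$ to $\infty$. So there is a unique solution $u(\varepsilon)$, independent of $x$, and $u(\varepsilon)\to1$ as $\varepsilon\downarrow0$. The multipliers satisfy $y_1=\varepsilon^2/u\to0$ and $y_2=(2u+y_1)/(4u^3)\to\tfrac12$. Moreover, $x^k=u(\varepsilon_k^2)^2-\varepsilon_k\to1$. Thus Assumptions C and D hold.

The limit point is regular, since the only active gradient equals $4$ and (2.2) equals $-4$. Yet $\bar x=1$ does not minimize $f$ locally on $[0,\infty)$. Stability fails because, for $0\le x<1$, the set $S(x)$ contains only the pair with $u=0$.
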